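# A Tight Two-Thirds Law for Plug-and-Play Acceleration in Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider the accelerated block Jacobi method on the dual of a linear-quadratic distributed model predictive control (DMPC) problem with box constraints. Its dual gap after $k$ communication rounds is $O(\kappa D^2/k^2)$, where $D$ is the initial distance to a solution, provided that the step size is tuned with a network-wide Lipschitz constant $\kappa$. We determine how much of this bound is lost when the nodes know a degree bound $\Delta\ge4$ instead of $\kappa$ and have $k$ synchronous rounds in total, tuning included. In the worst case over networks of arbitrary size, the smallest possible loss is a factor $\Theta(\min\{k^2,\Delta^{2/3}\})$. The lower bound covers adaptive and randomized algorithms with unlimited messages. The upper bound is attained by a deterministic first-order method in exact arithmetic. For algorithms whose final gap is always within a fixed multiple of the initial gap, the optimal loss is larger, namely $\Theta(\min\{k^2,\Delta\})$.**

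***Index Terms*— Distributed model predictive control, plug-and-play, convex optimization, lower bounds.**

## I. Introduction

Model predictive control of a large plant requires the repeated solution of an optimization problem whose data are spread over many subsystems. In DMPC the subsystems solve it together by exchanging messages with their neighbors [2]. A desirable feature is plug-and-play operation: connecting or removing a subsystem should not require a redesign of the whole network.

Accelerated gradient methods on the dual problem converge as $O(1/k^2)$ [3], [4], with a constant that depends on the metric in which the steps are taken. In [5] this metric comes from a centralized semidefinite program. Maffei, Iannelli, Glielmo and Borrelli [1] use instead the diagonal blocks of the dual Hessian, which can be computed locally. However, their step size condition still contains the norm of a network-wide matrix.

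One way to remove the global constant is to build an upper bound on the Hessian from local data [6]–[8]. Another is to adapt the step online. Decentralized adaptive rules have been developed for consensus problems [9], [10], and accelerated per-coordinate rules exist when a bounded domain is given [11], [12]. In centralized optimization, backtracking finds a suitable step at the cost of a constant factor [4]. The standard lower bounds for networks, such as [13], hold even when the constants are known, so they do not measure the cost of not knowing them.

In this paper we determine that cost for the method of [1]. In the spirit of the price of adaptivity of [14], we compare the error of a local algorithm with the bound of the best tuned Jacobi method. For degree at most $\Delta$, arbitrary network size and $k^2\ge\Delta$, the results are as follows.

1. Every local algorithm loses a factor $\Omega(\Delta^{2/3})$ on some instance (Corollary 1).
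2. Every local algorithm that never ends with a gap larger than the initial one loses $\Omega(\Delta)$ (Corollary 2). The method of [1] with step $1/(\Delta+2)$ is optimal in this class up to a constant.
3. Without that restriction, the loss $O(\Delta^{2/3})$ is achievable, also with active constraints (Theorem 2).

In terms of rounds, the worst-case overhead is $\Delta^{1/2}$ for locally computed Hessian bounds, while the optimum is $\Delta^{1/3}$. To our knowledge, neither side of the two-thirds law was known. The tools taken from earlier work are credited where they are used.

## II. Problem setup

Let $\mathcal G$ be an undirected graph with $N$ nodes and degree at most $\Delta$. The plant is $x(t+1)=Ax(t)+Bu(t)$, $x(0)=\hat x$, where $A_{ij}$ and $B_{ij}$ vanish unless $i=j$ or $i,j$ are adjacent. Node $i$ has positive definite state, input and terminal weights $Q_i,R_i,S_i$, and box constraints with possibly infinite bounds. As in [1], the problem with horizon $T$ takes the form

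$$\min_{z\in\mathcal Z}\ \tfrac12z^\top Hz\quad\text{s.t.}\quad Cz=c,$$

where $H$ and $\mathcal Z$ separate over the nodes. We assume feasibility, so the convex dual function

$$q(\lambda)=\max_{z\in\mathcal Z}\ \langle\lambda,Cz-c\rangle-\tfrac12z^\top Hz$$

has a minimizer $\lambda^*$. We write $z(\lambda)$ for the maximizer and $\delta(\lambda)=q(\lambda)-q(\lambda^*)$ for the gap. The initial point is $\lambda^0=0$. Norms without a subscript are Euclidean or spectral.

### A. The accelerated Jacobi method

Let $V=CH^{-1}C^\top$, and let $\hat V\succ0$ be its block diagonal part, with one block for each node and time. Define

$$\kappa=\|\hat V^{-1/2}V\hat V^{-1/2}\|,\qquad D=\|\lambda^*\|_{\hat V},\qquad\omega=\Delta+2,$$

with $\lambda^*$ chosen to minimize $D$. Each variable $x_j(t)$ or $u_j(t)$ occurs in at most $\omega$ constraint blocks, so the Cauchy–Schwarz inequality gives $V\preceq\omega\hat V$. Since $V$ and $\hat V$ have the same diagonal blocks,

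$$1\le\kappa\le\omega.$$

With a common step size $\alpha$, the synchronous method of [1] is

$$\tilde\lambda^n=\lambda^n+\tfrac{n-1}{n+2}(\lambda^n-\lambda^{n-1}),\qquad\lambda^{n+1}=\tilde\lambda^n-\alpha\hat V^{-1}\nabla q(\tilde\lambda^n),\tag{1}$$

where $\lambda^{-1}=\lambda^0$. An iteration takes two rounds. If $\alpha\le1/\kappa$, then [4], [5]

$$\delta(\lambda^n)\le\frac{2D^2}{\alpha(n+1)^2}.\tag{2}$$

The condition $\hat V/\alpha\succeq\|V\|I$ of [1, Th. 1] implies $\alpha\le1/\kappa$. The two conditions coincide on the hard instances below.

### B. Local algorithms

Each node initially holds its state $\hat x_i$, its weights and bounds, its couplings with its neighbors, and a distinct identifier in $\{1,\dots,N\}$. A *$k$-round algorithm* outputs at each node $i$ a block $\lambda_i$. This block may be any measurable function of $k,\Delta,N$, of shared random bits, and of the data and random bits held within distance $k$ of $i$.

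The *price* of the algorithm is

$$\sup\ \frac{\mathbb E\,\delta(\lambda)}{\kappa D^2/k^2},$$

taken over all feasible instances with degree at most $\Delta$ and $D>0$. Let $\Pi(\Delta,k)$ be the infimum of the price over all $k$-round algorithms. By (2), the price would be $O(1)$ if $\kappa$ were supplied, and the choice $\alpha=1/\omega$ has price $O(\Delta)$.

## III. Lower bound

We show that a local algorithm must either be slow on one network or overshoot on another.

***Theorem** 1:* Let $\Delta\ge4$ be even, $k\ge1$, and $0<X\le\min\{k^2,\Delta/12\}$. For every $k$-round algorithm there is a connected $\Delta$-regular instance, with scalar subsystems, $T=1$, no bounds and $\delta(0)>0$, on which one of the following holds:

$$\text{(a)}\quad\mathbb E\,\delta(\lambda)\ge\frac{\delta(0)}4\quad\text{and}\quad\mathbb E\,\delta(\lambda)\ge\frac X{40}\,\frac{\kappa D^2}{k^2};$$

$$\text{(b)}\quad\mathbb E\,\delta(\lambda)\ge\frac{\Delta^2}{128X^2}\,\delta(0)\quad\text{and}\quad\mathbb E\,\delta(\lambda)\ge\frac{\Delta^2}{1024X^2}\,\frac{\kappa D^2}{k^2}.$$

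### A. Two networks with the same local views

The use of covers and large girth to make networks indistinguishable goes back to [15], [16]. Put $p=\Delta/2$.

***Lemma** 1:* For every sufficiently large $N$ there is a connected oriented graph on $N$ nodes, with all in-degrees and out-degrees equal to $p$ and undirected girth greater than $2k+2$, whose adjacency matrix $F$ satisfies $\|F-F^\top\|\le2\sqrt\Delta$.

*Proof:* Let $F$ be a sum of $p$ independent uniform permutation matrices. By [17], the norm on $\mathbf 1^\perp$ of a fixed polynomial in these matrices and their transposes converges in probability to the norm of the same polynomial in the regular representation of the free group.

For $F+F^\top$ the limit is $2\sqrt{\Delta-1}$, the norm of the $\Delta$-regular tree. This is less than $\Delta$, so the graph is connected with probability tending to one. The limit for $F-F^\top$ is the same, because on a tree the two operators differ by a diagonal unitary conjugation and a factor $\sqrt{-1}$. Also $(F-F^\top)\mathbf 1=0$.

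Finally, the numbers of cycles of lengths $1,\dots,2k+2$ converge to independent Poisson variables [18]. Hence the probability that they all vanish has a positive limit. ■

Take a graph from Lemma 1, large enough that the lemma applies to every larger size. Form its lift with nodes $(v,l)$, $l\in\mathbb Z_{8k}$, and an arc $(v,l)\to(v',l+1)$ for each arc $v\to v'$. We call $l$ the *level*.

Let $\mathcal G_1$ be a component of the lift and $N$ its size. It has at least as many nodes as the base graph, and girth greater than $2k+2$. Counting arcs shows that all its levels have equal size. Let $\mathcal G_0$ be a graph from Lemma 1 with the same number $N$ of nodes.

On each of the two graphs, with its own adjacency matrix $F$, set

$$\mu=\frac X{k^2},\quad A=I,\quad B=\frac{F-F^\top}{\sqrt\Delta},\quad Q_i=R_i=1,\quad S_i=\frac1\mu,\quad T=1.$$

Then $q(\lambda)=\frac12\lambda^\top V\lambda-\hat x^\top\lambda$, with $V=\mu I+BB^\top$ and $\hat V=(1+\mu)I$. In particular $\kappa D^2=\|V\|\,\|\lambda^*\|^2$. We use three instances:

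- $\mathcal I_+$ and $\mathcal I_-$ use $\mathcal G_0$, with $\hat x=\mathbf 1$ and $\hat x=-\mathbf 1$.
- $\mathcal I_1$ uses $\mathcal G_1$, with $\hat x_i=1$ on levels $0,\dots,4k-1$ and $\hat x_i=-1$ elsewhere.

### B. Error analysis

*Proof of Theorem 1:* Assign the identifiers uniformly at random. It suffices to prove the bounds on average over this assignment.

On $\mathcal I_\pm$ we have $B^\top\mathbf 1=0$ and $\|V\|\le4+\mu\le5$. Therefore

$$\lambda^*=\pm\frac{\mathbf 1}\mu,\qquad\delta(0)=\frac N{2\mu},\qquad\kappa D^2\le\frac{5N}{\mu^2}.$$

If $\mathbb E\,\delta(\lambda)\ge N/(8\mu)$ on either instance, then (a) holds. Suppose not, and let $m_\pm$ be the expected average output on $\mathcal I_\pm$. Since $\delta(\lambda)\ge\frac\mu2\|\lambda-\lambda^*\|^2$, Jensen's inequality gives

$$m_+\ge\frac1{2\mu},\qquad m_-\le-\frac1{2\mu}.$$

Now consider $\mathcal I_1$. A node on levels $k,\dots,3k-1$ sees an oriented regular tree on which $\hat x=1$, as does every node of $\mathcal I_+$. Its expected output is therefore $m_+$. Likewise, the expected output on levels $5k,\dots,7k-1$ is $m_-$. Let $\varphi$ equal $\hat x$ on these two groups of levels and zero elsewhere. Then

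$$\|\varphi\|^2=\frac N2,\qquad\mathbb E\langle\varphi,\lambda\rangle\ge\frac N{4\mu}.\tag{3}$$

Let $\mathcal W$ be the space of vectors that depend only on the level and change sign under $l\mapsto l+4k$. It contains $\hat x$ and $\varphi$. On $\mathcal W$,

$$(Bw)(l)=\tfrac{\sqrt\Delta}2\big(w(l+1)-w(l-1)\big).$$

Thus $\mathcal W$ is invariant under $V=\mu I-B^2$, with eigenvalues $\mu+\Delta\sin^2(\pi j/4k)$ for odd $j$. Since $\sin(\pi/4k)\ge1/(\sqrt2k)$, they are all at least

$$\nu=\frac\Delta{2k^2}\ge6\mu.$$

Together with $\|V\|\le\Delta+\mu\le2\Delta$, this yields

$$\|\lambda^*\|\le\frac{\sqrt N}\nu,\qquad\delta(0)\le\frac N{2\nu},\qquad\kappa D^2\le\frac{2\Delta N}{\nu^2}.\tag{4}$$

In particular $|\langle\varphi,\lambda^*\rangle|\le N/(\sqrt2\nu)\le N/(8\mu)$. Projecting $\lambda-\lambda^*$ onto $\mathcal W$ and using (3), we obtain

$$\mathbb E\,\delta(\lambda)\ge\frac\nu2\,\frac{\mathbb E\big[\langle\varphi,\lambda-\lambda^*\rangle^2\big]}{\|\varphi\|^2}\ge\frac{\nu N}{64\mu^2}.$$

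Comparison with (4) gives (b). ■

***Corollary** 1:* For even $\Delta\ge4$ and $k\ge1$, $\ \Pi(\Delta,k)\ge\frac1{320}\min\{k^2,\Delta^{2/3}\}$.

*Proof:* Apply Theorem 1 with $X=\frac18\min\{k^2,\Delta^{2/3}\}$. ■

***Corollary** 2:* Let $\Delta\ge4$ be even and $\Gamma\ge1$. A $k$-round algorithm with $\mathbb E\,\delta(\lambda)\le\Gamma\delta(0)$ on all instances has price at least

$$\frac1{40}\min\Big\{k^2,\frac\Delta{12\sqrt\Gamma}\Big\}.$$

*Proof:* Take $X$ equal to the displayed minimum. Then (b) is impossible. ■

For odd $\Delta\ge5$, both corollaries apply with $\Delta-1$.

Corollary 2 is tight up to a constant for fixed $\Gamma$. Indeed, for $\alpha\le1/\kappa$ the descent lemma and convexity give

$$q(\lambda^{n+1})+\tfrac1{2\alpha}\|\lambda^{n+1}-\lambda^n\|_{\hat V}^2\le q(\lambda^n)+\tfrac1{2\alpha}\|\tilde\lambda^n-\lambda^n\|_{\hat V}^2.$$

The momentum coefficient has modulus at most one, so $\delta(\lambda^n)\le\delta(0)\le\kappa D^2/2$. Hence (1) with $\alpha=1/\omega$ has $\Gamma=1$ and price $O(\min\{k^2,\Delta\})$. The same argument gives $\Gamma=1$ for any metric that dominates $V$, so Corollary 2 also applies to the locally computed metrics of [6], [7].

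### C. Example: small networks

The graphs of Lemma 1 have size at least exponential in $k$. Small graphs suffice against deterministic message-passing algorithms that use neither identifiers nor $N$.

Let $\Delta+1\ge7$ be a prime congruent to $3$ modulo $4$. Take for $\mathcal G_0$ the Paley tournament, for which $\|F-F^\top\|=\sqrt{\Delta+1}$. Take for $\mathcal G_1$ its lift with $8k$ levels, which is connected because the tournament has directed cycles of lengths 3 and 4.

By induction on the rounds, a node $(v,l)$ in the support of $\varphi$ produces the output of $v$ in the corresponding instance $\mathcal I_\pm$. Thus (3) holds, and the rest of the proof is unchanged. For these algorithms and degrees, Theorem 1 needs at most $8k(\Delta+1)$ nodes.

## IV. An optimal distributed algorithm

***Theorem** 2:* There is an absolute constant $K$ such that, for all $\Delta,k\ge1$, a deterministic $k$-round algorithm achieves

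$$\delta(\lambda)\le K\min\{k^2,\Delta^{2/3}\}\,\frac{\kappa D^2}{k^2}$$

on every feasible instance of degree at most $\Delta$. The only global quantities it uses are $\Delta$ and $k$.

The algorithm makes one run with a safe step and one with a much longer step. The second run may diverge, and a node cannot always tell whether it has. The nodes therefore redistribute a budget, derived from the safe run, which limits how far each of them may move quickly. The total budget is bounded on every instance. When the long step is valid, the budget covers almost all of the proposed move.

Below, $\lesssim$ hides absolute constants. For a node set $\mathcal S$, let $\mathcal S^j$ be the set of nodes within distance $j$ of it. We write $d(\mathcal S)=\sum_{i\in\mathcal S}d_i$, and $v_{\mathcal S}$ for $v$ with the blocks outside $\mathcal S$ set to zero.

### A. Description of the method

Put $y=\hat V^{1/2}\lambda$ and $E=\hat V^{-1/2}CH^{-1/2}$, with blocks grouped by node. Then

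$$f(y):=q(\hat V^{-1/2}y)=\sum_jh_j\big((E^\top y)_j\big)-\langle\hat V^{-1/2}c,y\rangle,$$

where $h_j$ is convex and $\nabla h_j$ is the projection onto $H_j^{1/2}\mathcal Z_j$. We have $\|E\|^2=\kappa$, and $E_{ij}=0$ unless $i=j$ or $i,j$ are adjacent. The function $f$ is $\kappa$-smooth and attains its minimum $f^*$ at a point of norm $D$.

We use the following result of Kim and Fessler [19]. For a convex $\Lambda$-smooth function $\Phi$ with minimum $\Phi^*$, $n$ steps of their method OGM-G from $y^0$ give

$$\|\nabla\Phi(y^n)\|^2\le\frac{4\Lambda(\Phi(y^0)-\Phi^*)}{(n+1)^2}.$$

The coefficients of the method depend only on $n$ and $\Lambda$.

Let $f_\tau=f+\frac\tau2\|\cdot\|^2$. As suggested in [20], run $n$ accelerated gradient steps from zero and then $n$ steps of OGM-G. Denote by $\mathrm{Reg}(L,\tau)$ the result on $f_\tau$ with $\Lambda=2L$. The minimizer of $f_\tau$ has norm at most $D$. So, if $\kappa\le L$ and $0<\tau\le L$, the result $y$ satisfies

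$$\|\nabla f_\tau(y)\|\le\frac{6LD}{n^2},\qquad\|y\|\le D+\frac{6LD}{\tau n^2},\tag{5}$$

where the second bound uses strong convexity.

---

**Algorithm 1.** Data: an integer $n\ge\omega^{1/3}$. Set $\mu=\omega^{2/3}/n^2$, $\eta=\omega^{1/6}/n$ and $\beta=(1+\eta/2)^{-1}$.

1) Compute the safe point $y^{\rm s}=\mathrm{Reg}(\omega,\omega/n^2)$ and $g=\nabla f_\mu(y^{\rm s})$.

2) Compute the fast point $y^{\rm f}=\mathrm{Reg}(\omega^{1/3},\mu)$ and $r=\nabla f_\mu(y^{\rm f})$.

3) With $v=y^{\rm f}-y^{\rm s}$ and $\zeta_i=\nabla h_i((E^\top y^{\rm f})_i)-\nabla h_i((E^\top y^{\rm s})_i)$, compute the scalars

$$d_i=\mu\|v_i\|^2+\langle(E^\top v)_i,\zeta_i\rangle,\quad s_i=\frac{2\|g_i\|^2}\mu,\quad s_i'=\frac{2\|r_i\|^2}\mu,\quad a_i=d_i+\eta(s_i+s_i').$$

4) Compute the matrix $P$ of Lemma 3 from $(a,d)$, and the radii $\rho_i\ge0$ given by

$$\rho_i^2=\frac\eta\mu\sum_{t=1}^n\beta^t(P^ts)_i.$$

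5) Compute the point $y^n$ of Lemma 5 from $(y^{\rm s},\rho)$, and output $\lambda=\hat V^{-1/2}y^n$.

---

Note that $\mu,\eta\le1$. By (5), $\|y^{\rm s}\|\le7D$ and $\|\nabla f(y^{\rm s})\|\le13\omega D/n^2$. Hence, by convexity, on every instance

$$f(y^{\rm s})-f^*\lesssim\frac{\omega D^2}{n^2},\qquad\|s\|_1\lesssim\mu\,\omega^{2/3}D^2.\tag{6}$$

If $\kappa\le\omega^{1/3}$, the same reasoning gives

$$f(y^{\rm f})-f^*\lesssim\frac{\omega^{2/3}D^2}{n^2},\qquad\|s'\|_1\lesssim\mu\,\omega^{-2/3}D^2.\tag{7}$$

### B. Distribution of the budget

Projections are firmly nonexpansive, so $d_i\ge\mu\|v_i\|^2+\|\zeta_i\|^2$ on every instance. We regard $d$ as a demand and $a$ as a supply. A local energy estimate of Caccioppoli type shows that they satisfy Hall's condition with slack.

***Lemma** 2:* If $\kappa\le\omega^{1/3}$, then $\|d\|_1\le\|s+s'\|_1$ and

$$(1+\eta)\,d(\mathcal S)\le a(\mathcal S^2)\quad\text{for every node set }\mathcal S.\tag{8}$$

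*Proof:* Put $\mathcal T=\mathcal S^1$, $\mathcal J=\mathcal S^1\setminus\mathcal S$ and $\mathcal O=\mathcal S^2\setminus\mathcal S^1$. Every edge leaving $\mathcal T$ joins $\mathcal J$ to $\mathcal O$. Since $E\zeta+\mu v=r-g$,

$$d(\mathcal T)=\langle v_{\mathcal T},r-g\rangle-\langle v_{\mathcal J},E\zeta_{\mathcal O}\rangle+\langle v_{\mathcal O},E\zeta_{\mathcal J}\rangle.$$

By Young's inequality, the first term is at most $\frac12d(\mathcal T)+\frac12(s+s')(\mathcal T)$. The other two sum to at most

$$\sqrt\kappa\big(\|v_{\mathcal J}\|\|\zeta_{\mathcal O}\|+\|v_{\mathcal O}\|\|\zeta_{\mathcal J}\|\big)\le\tfrac12\sqrt{\kappa/\mu}\;d(\mathcal S^2\setminus\mathcal S).$$

As $\sqrt{\kappa/\mu}\le1/\eta$, we get

$$\eta\,d(\mathcal S)\le\eta(s+s')(\mathcal S^2)+d(\mathcal S^2)-d(\mathcal S),$$

which is (8). Taking all nodes as $\mathcal S$ gives the first claim. ■

We must now find the corresponding transport locally. A $(1-\varepsilon)$-approximate fractional bipartite matching can be computed in $O(\varepsilon^{-1}\log\Delta)$ rounds [21]. Here we need accuracy $\eta/\omega$ in about $1/\eta$ rounds, so the slack has to be exploited. The treatment of large gradient components in the next proof adapts an idea of Allen-Zhu and Orecchia [22].

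***Lemma** 3:* Let $0<\eta\le1$. For any $a,d\ge0$, a deterministic procedure with $O(\eta^{-1}\ln^3\omega)$ rounds returns a column-stochastic matrix $P$, with $P_{ji}=0$ unless $j\in\{i\}^2$. If (8) holds, then $e=\big((1+\eta/2)d-Pa\big)_+$ satisfies

$$\|e\|_1\le2\eta\|a\|_1/\omega.$$

*Proof:* *The procedure.* Set $b=(1+2\eta/3)d$ and

$$\gamma=\frac\eta5,\quad\ell=2\ln\omega,\quad J=\Big\lceil\frac\ell\gamma\Big\rceil,\quad W=2J\ell,\quad\theta=\frac1{9W},\quad m=\Big\lceil\frac\ell\theta\Big\rceil.$$

Each set $\{i\}^2$ has at most $e^\ell$ elements. Also $W\eta\ge10$ and $\epsilon:=(1-\theta)^m\le\omega^{-2}$. Consider the convex function

$$\Psi(\phi)=\sum_ia_i\ln\sum_{j\in\{i\}^2}\exp(\phi_j)-\langle b,\phi\rangle.$$

Its gradient is $P(\phi)a-b$, where column $i$ of $P(\phi)$ is the probability vector on $\{i\}^2$ proportional to $\exp(\phi_j)$.

Start from $\phi^0=w^0=0$. At step $t$, compute

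$$\psi^t=(1-\theta)\phi^{t-1}+\theta w^{t-1},\qquad\pi=P(\psi^t)a,\qquad G^t=\pi-b.$$

If $\pi_j<2b_j$, node $j$ sets

$$w_j^t=\operatorname{proj}_{[0,W]}\Big((1-\theta)w_j^{t-1}-\frac{G_j^t}{8\theta b_j}\Big),\qquad\phi_j^t=\psi_j^t+\theta(w_j^t-w_j^{t-1}).$$

Otherwise it sets $w_j^t=0$ and $\phi_j^t=\psi_j^t-\frac32\theta w_j^{t-1}$. The output is

$$P=\frac\theta{1-\epsilon}\sum_{t=1}^m(1-\theta)^{m-t}P(\psi^t).$$

It is column-stochastic for all inputs. Each step takes $O(1)$ rounds, and $m=O(\eta^{-1}\ell^3)$.

*One step.* Since $\theta\le1/2$, induction gives

$$0\le\theta w^t\le\phi^t\le(1-\theta)\phi^{t-1}+\theta w^t\le W\mathbf 1.\tag{9}$$

Write $\|w\|_b^2=\sum_jb_jw_j^2$ and $\sigma=8\theta^2$. The increment $\chi=\phi^t-\psi^t$ has entries of modulus at most one. From $\ln x\le x-1$ and $\exp(x)\le1+x+x^2$ for $|x|\le1$,

$$\Psi(\phi^t)\le\Psi(\psi^t)+\sum_j\big(G_j^t\chi_j+\pi_j\chi_j^2\big).$$

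In the first case of the update, $\pi_j\chi_j^2\le2\theta^2b_j(w_j^t-w_j^{t-1})^2$. In the second case, $\pi_j\le2G_j^t$ and $\theta w_j^{t-1}\le1/9$, so the $j$-th summand is at most $-\theta G_j^tw_j^{t-1}$. Therefore

$$\Psi(\phi^t)\le\Psi(\psi^t)+\theta\langle G^t,w^t-w^{t-1}\rangle+\tfrac{(1-\theta)\sigma}2\|w^t-w^{t-1}\|_b^2.\tag{10}$$

Moreover, $w^t$ minimizes over $[0,W]^N$ the function

$$\Omega(w)=\theta\langle G^t,w\rangle+\tfrac{(1-\theta)\sigma}2\|w-w^{t-1}\|_b^2+\tfrac{\theta\sigma}2\|w\|_b^2.$$

In the second case this follows from $G_j^t\ge b_j$ and $W<1/(8\theta)$. Hence, for $u\in[0,W]^N$,

$$\Omega(w^t)+\tfrac\sigma2\|u-w^t\|_b^2\le\Omega(u).\tag{11}$$

For any $u'$, convexity and the definition of $\psi^t$ give

$$\Psi(\psi^t)+\theta\langle G^t,u'-w^{t-1}\rangle\le(1-\theta)\Psi(\phi^{t-1})+\theta\Psi(u').\tag{12}$$

By (9), we also have $\|\phi^t\|_b^2\le(1-\theta)\|\phi^{t-1}\|_b^2+\theta\|w^t\|_b^2$. Combining this with (10)–(12), the quantity

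$$\mathcal E_t=\Psi(\phi^t)-\Psi(u')+\tfrac\sigma2\big(\|\phi^t\|_b^2+\|u-w^t\|_b^2-\|u\|_b^2\big)$$

satisfies

$$\mathcal E_t\le(1-\theta)\mathcal E_{t-1}+\theta\langle G^t,u-u'\rangle.\tag{13}$$

*Use of the slack.* Assume (8). Then $(1+\gamma)b(\mathcal S)\le a(\mathcal S^2)$ for all $\mathcal S$. In particular $\|b\|_1\le\|a\|_1$. Integrating over level sets gives

$$\sum_ia_i\max_{j\in\{i\}^2}\phi_j\ge(1+\gamma)\langle b,\phi\rangle\qquad\text{for all }\phi\ge0.\tag{14}$$

Thus, for $u'\ge0$, we have $\Psi(u')\ge0$ and $\mathcal E_0\le\ell\|a\|_1$. Iterating (13) yields

$$(1-\epsilon)\langle b-Pa,u-u'\rangle\le\epsilon\ell\|a\|_1+\Psi(u')-\Psi(\phi^m)+\tfrac\sigma2\big(\|u\|_b^2-\|\phi^m\|_b^2\big).\tag{15}$$

For an integer $l\ge0$, let $\Theta_l=\langle b,(\phi^m-l\ell)_+\rangle$. Truncating $\phi^m$ at height $l\ell$ lowers the $i$-th logarithm in $\Psi$ by at least $\max_{j\in\{i\}^2}(\phi_j^m-(l+1)\ell)_+$. So (14) gives

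$$\Psi(\min\{\phi^m,l\ell\})-\Psi(\phi^m)\le\Theta_l-(1+\gamma)\Theta_{l+1}.$$

Sum the right side over $0\le l<J$ with weights $(1+\gamma)^l$. The sum telescopes to at most $\Theta_0\le W\|a\|_1$, and the weights add up to at least $(\omega-1)/\gamma$. Hence one of these truncations, which we take as $u'$, satisfies

$$0\le u'\le\min\{\phi^m,W/2\},\qquad\Psi(u')-\Psi(\phi^m)\le\frac{\gamma W\|a\|_1}{\omega-1}.$$

Let $\mathcal U$ be the support of $e$, and take $u=u'+\frac W2\mathbf 1_{\mathcal U}$. The left side of (15) is at least $\frac W4\big(\|e\|_1+\frac\eta6d(\mathcal U)\big)$. The last term on the right is at most $\frac\sigma2W^2b(\mathcal U)\le\frac8{81}d(\mathcal U)$, and it is absorbed on the left because $W\eta\ge10$. We conclude that

$$\|e\|_1\le4\Big(\frac{\epsilon\ell}W+\frac\gamma{\omega-1}\Big)\|a\|_1\le\frac{2\eta}\omega\|a\|_1.\qquad■$$

***Lemma** 4:* On every instance, $\|\rho\|^2\lesssim\omega^{2/3}D^2$. If $\kappa\le\omega^{1/3}$, then also

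$$\sum_i\big(\|v_i\|-\rho_i\big)_+^2\lesssim\omega^{-1/3}D^2.$$

*Proof:* The matrix $P$ preserves the sum of a vector, and $\sum_{t\ge1}\beta^t=2/\eta$. Hence $\|\rho\|^2\le2\|s\|_1/\mu$, and the first claim follows from (6).

Let $\kappa\le\omega^{1/3}$. The definition of $e$ gives $d\le\beta Pd+\beta\eta P(s+s')+\beta e$. Substituting this inequality into itself until $P^nd$ appears, we get

$$\sum_i(d_i-\mu\rho_i^2)_+\le\beta^n\|d\|_1+2\|s'\|_1+\frac2\eta\|e\|_1.$$

Here $\beta^n\le\exp(-\omega^{1/6}/4)\lesssim1/\omega$. Lemma 2, (6) and (7) give $\|d\|_1\le\|a\|_1\lesssim\mu\omega^{2/3}D^2$. By Lemma 3 and (7), the right side is therefore $\lesssim\mu\omega^{-1/3}D^2$. Finally, $\mu(\|v_i\|-\rho_i)_+^2\le(d_i-\mu\rho_i^2)_+$. ■

### C. Convergence analysis

The last phase adapts to $\kappa$ within the radii and uses the safe step outside them. It is built from known parts: optimistic updates [23], their accelerated averaging [11], [24], and the addition of two online learners [25]. We prove the form that we need.

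***Lemma** 5:* Given a point $y^{\rm s}$ and radii $\rho\ge0$, a deterministic procedure with $O(n)$ rounds returns $y^n$ such that, for every vector $v$,

$$M_n\big[f(y^n)-f(y^{\rm s}+v)\big]\le f(y^{\rm s})-f(y^{\rm s}+v)+75\kappa\|\rho\|^2+3\omega\sum_i\big(\|v_i\|-\rho_i\big)_+^2,$$

where $M_t=1+t(t+1)/2$.

*Proof:* Put $y^0=y^{\rm s}$, $G^t=\nabla f(y^t)$ and $\varepsilon_{t,i}=t\|G_i^t-G_i^{t-1}\|$. Node $i$ runs two copies of the recursion

$$w^t=\arg\min_{w\in\mathcal K}\ t\langle G_i^{t-1},w\rangle+\tfrac{\sigma_t}2\|w-o^{t-1}\|^2,$$

$$o^t=\arg\min_{w\in\mathcal K}\ t\langle G_i^t,w\rangle+\tfrac{\sigma_t}2\|w-o^{t-1}\|^2,$$

with $o^0=0$ and ties broken by least norm.

- In the first copy, $\mathcal K$ is the ball of radius $\rho_i$ about zero and $\sigma_t=\rho_i^{-1}(\sum_{l<t}\varepsilon_{l,i}^2)^{1/2}$. This copy stays at zero if $\rho_i=0$.
- In the second copy, $\mathcal K$ is the whole space and $\sigma_t=6\omega$.

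Let $\bar w_i^t$ be the sum of the two vectors $w^t$. Before computing $G^t$ and $o^t$, the nodes set

$$M_ty^t=M_{t-1}y^{t-1}+t(y^{\rm s}+\bar w^t).$$

In either copy, the two optimality conditions give, for $u\in\mathcal K$,

$$t\langle G_i^t,w^t-u\rangle\le\varepsilon_{t,i}\|w^t-o^t\|-\tfrac{\sigma_t}2\|w^t-o^t\|^2+\tfrac{\sigma_t}2\big(\|u-o^{t-1}\|^2-\|u-o^t\|^2\big).\tag{16}$$

Let $\Sigma_i=\sum_{t\le n}\varepsilon_{t,i}^2$. For the second copy, (16) sums to at most $3\omega\|u\|^2+\Sigma_i/(12\omega)$.

For the first copy, all distances are at most $2\rho_i$ and $\sigma_t$ is nondecreasing, so the last term of (16) sums to at most $2\rho_i\sqrt{\Sigma_i}$. With the convention $0/0=0$, the first two terms are at most

$$\frac{\varepsilon_{t,i}^2}{2\sigma_{t+1}}+2\rho_i^2(\sigma_{t+1}-\sigma_t),$$

which sums to at most $3\rho_i\sqrt{\Sigma_i}$.

Use the projection of $v_i$ onto the ball as $u$ in the first copy, and the remainder of $v_i$ in the second. With $\Sigma=\sum_i\Sigma_i$,

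$$\sum_{t=1}^nt\langle G^t,\bar w^t-v\rangle\le5\|\rho\|\sqrt\Sigma+\frac\Sigma{12\omega}+3\omega\sum_i(\|v_i\|-\rho_i)_+^2.\tag{17}$$

Now put $\delta_t=f(y^t)-f(y^{\rm s}+v)$. Convexity gives

$$t\delta_t\le t\langle G^t,\bar w^t-v\rangle+M_{t-1}\langle G^t,y^{t-1}-y^t\rangle.$$

Since $f$ is convex and $\kappa$-smooth, the last inner product is at most $\delta_{t-1}-\delta_t-\|G^t-G^{t-1}\|^2/(2\kappa)$. Using $M_{t-1}\ge t^2/3$ and summing,

$$M_n\delta_n\le\delta_0+\sum_{t=1}^nt\langle G^t,\bar w^t-v\rangle-\frac\Sigma{6\kappa}.$$

The claim follows from (17), $\kappa\le\omega$, and $5\|\rho\|\sqrt\Sigma\le75\kappa\|\rho\|^2+\Sigma/(12\kappa)$. ■

*Proof of Theorem 2:* Lemma 3 uses $O(n\omega^{-1/6}\ln^3\omega)=O(n)$ rounds. Hence Algorithm 1 uses at most $K_0n$ rounds for an absolute constant $K_0$.

If $k\le2K_0\omega^{1/3}$, output zero. The bound $\delta(0)\le\kappa D^2/2$ then suffices. Otherwise run Algorithm 1 with $n=\lfloor k/K_0\rfloor\ge\omega^{1/3}$. There are two cases, which the algorithm does not need to distinguish.

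If $\kappa>\omega^{1/3}$, apply Lemma 5 with $v=0$. By (6) and Lemma 4,

$$f(y^n)-f^*\lesssim\frac{(\omega+\kappa\omega^{2/3})D^2}{n^2}\lesssim\frac{\omega^{2/3}\kappa D^2}{n^2}.$$

If $\kappa\le\omega^{1/3}$, apply Lemma 5 with $v=y^{\rm f}-y^{\rm s}$. By (6), (7) and Lemma 4,

$$f(y^n)-f^*\lesssim\Big(\omega^{2/3}+\frac\omega{n^2}+\kappa\omega^{2/3}+\omega\cdot\omega^{-1/3}\Big)\frac{D^2}{n^2}\lesssim\frac{\omega^{2/3}\kappa D^2}{n^2}.$$

Since $k\lesssim n$ and $\omega\le3\Delta$, the theorem follows. ■

***Corollary** 3:* For all $\Delta\ge4$ and $k\ge1$, with absolute implied constants,

$$\Pi(\Delta,k)=\Theta\big(\min\{k^2,\Delta^{2/3}\}\big).$$

The same holds if $\delta(\lambda)$ is replaced by the primal error $\frac12\|z(\lambda)-z^*\|_H^2$, where $z^*=z(\lambda^*)$.

*Proof:* Combine Corollary 1 and Theorem 2. Strong convexity of the Lagrangian gives $\frac12\|z(\lambda)-z^*\|_H^2\le\delta(\lambda)$, with equality on the unconstrained instances of Theorem 1. ■

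## V. Conclusion

We have determined how closely a plug-and-play algorithm can approach the bound of the tuned Jacobi method of [1], uniformly in the network size. For $k^2\ge\Delta$, the optimal loss is of order $\Delta$ if the gap may grow by at most a constant factor, and of order $\Delta^{2/3}$ otherwise. The lower bounds also constrain asynchronous methods whose admissible schedules include synchronous rounds.

The upper bound assumes synchronous rounds, exact arithmetic, and advance knowledge of $\Delta$ and $k$. Its constants are large, so it establishes the exponent without showing a practical advantage at moderate degrees.

## References

[1] A. Maffei, L. Iannelli, L. Glielmo, and F. Borrelli, "Asynchronous cooperative method for distributed model predictive control," in *IEEE Conf. Decision and Control*, 2016.

[2] J. M. Maestre and R. R. Negenborn, *Distributed Model Predictive Control Made Easy*. Springer, 2014.

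[3] P. Giselsson, M. Doan, T. Keviczky, B. De Schutter, and A. Rantzer, "Accelerated gradient methods and dual decomposition in distributed model predictive control," *Automatica*, vol. 49, 2013.

[4] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[5] P. Giselsson, "A generalized distributed accelerated gradient method for distributed model predictive control with iteration complexity bounds," in *American Control Conf.*, 2013.

[6] A. Beck, A. Nedić, A. Ozdaglar, and M. Teboulle, "An O(1/k) gradient method for network resource allocation problems," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[7] P. Giselsson, "Improving fast dual ascent for MPC – Part I: The distributed case," arXiv:1312.3012, 2013.

[8] P. Richtárik and M. Takáč, "Parallel coordinate descent methods for big data optimization," *Math. Program.*, vol. 156, 2016.

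[9] I. Kuruzov, G. Scutari, and A. Gasnikov, "Achieving linear convergence with parameter-free algorithms in decentralized optimization," in *NeurIPS*, 2024.

[10] X. Chen, I. Kuruzov, and G. Scutari, "A line-search-free method for adaptive decentralized optimization," arXiv:2605.00711, 2026.

[11] P. Joulani, A. Raj, A. György, and C. Szepesvári, "A simpler approach to accelerated optimization: Iterative averaging meets optimism," in *ICML*, 2020.

[12] A. Ene, H. L. Nguyen, and A. Vladu, "Adaptive gradient methods for constrained convex optimization and variational inequalities," arXiv:2007.08840, 2020.

[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *ICML*, 2017.

[14] Y. Carmon and O. Hinder, "The price of adaptivity in stochastic convex optimization," in *COLT*, 2024.

[15] D. Angluin, "Local and global properties in networks of processors," in *STOC*, 1980.

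[16] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[17] C. Bordenave and B. Collins, "Eigenvalues of random lifts and polynomials of random permutation matrices," *Ann. of Math.*, vol. 190, 2019.

[18] I. Dumitriu, T. Johnson, S. Pal, and E. Paquette, "Functional limit theorems for random regular graphs," *Probab. Theory Relat. Fields*, vol. 156, 2013.

[19] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, vol. 188, 2021.

[20] Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky, "Primal–dual accelerated gradient methods with small-dimensional relaxation oracle," *Optim. Methods Softw.*, vol. 36, 2021.

[21] E. Cohen and M. Roghani, "Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries," arXiv:2611.06024, 2026.

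[22] Z. Allen-Zhu and L. Orecchia, "Nearly linear-time packing and covering LP solvers," *Math. Program.*, vol. 175, 2019.

[23] A. Rakhlin and K. Sridharan, "Optimization, learning, and games with predictable sequences," in *NeurIPS*, 2013.

[24] A. Cutkosky, "Anytime online-to-batch, optimism and acceleration," in *ICML*, 2019.

[25] A. Cutkosky, "Combining online learning guarantees," in *COLT*, 2019.
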